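# A Short Proof of the Antichain Property for CR-Independent CR-Prolog Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Phan (2018) proved that no answer set of a finite ground CR-Prolog program properly contains another, provided that the dependency graph is acyclic and has no directed path between heads of cr-rules. We give a short proof directly from the definition of an answer set. The proof does not use acyclicity: it suffices that no path leads from one cr-rule head literal to a different one. This answers a question raised by Phan.

**Keywords:** CR-Prolog, answer set, antichain, dependency graph

## 1 Introduction

A-Prolog is the language of logic programs under the answer set semantics (Gelfond and Lifschitz 1988; Gelfond and Kahl 2014). An answer set describes the beliefs that a reasoner may adopt on the basis of a program.

CR-Prolog (Balduccini and Gelfond 2003) adds consistency restoring rules, or cr-rules, which are used as sparingly as the existence of an answer set permits. The language has been applied to planning (Balduccini 2004) and negotiation (Son and Sakama 2009). Its implementations include CR-MODELS (Balduccini 2007) and SPARC (Balai et al. 2013).

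A program has the *antichain property* if none of its answer sets properly contains another. This always holds in A-Prolog, but it can fail in CR-Prolog, where different answer sets may use different cr-rules. Phan (2018, Theorem 3.3.12) established the property for finite ground programs that are *acyclic* and *cr-independent*. The second condition says that the dependency graph has no directed path between heads of cr-rules.

Phan's proof, the only earlier one we know, passes through ten lemmas. It eliminates disjunction, replaces applied cr-rules by facts, counts their heads, and performs an induction on the ranks of literals in normal proofs. It also relies on three theorems of Ben-Eliyahu and Dechter (1994). Following a referee's suggestion, Phan asks whether acyclicity can be dropped.

Our proof needs one short lemma, the elementary properties of reducts, and no external theorem. It uses no program transformation, counting or induction. Given answer sets $S_1\subseteq S_2$, we take the cr-rules used for $S_2$ and keep only those whose heads lie in $S_1$. Cr-independence forces $S_1$ to be an answer set of the resulting program. Since cr-rules are used sparingly, nothing can have been discarded, and $S_1=S_2$ follows. Cycles play no role, so the argument also answers Phan's question affirmatively.

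Our lemma plays the role of Phan's Lemma 3.3.8, which traces the additional literals of a larger answer set back to additional rules, for head-cycle-free programs. We prove it by cutting a model along a set closed under positive dependencies. That device is familiar from work on splitting (Lifschitz and Turner 1994; Ferraris et al. 2009) and loop formulas (Lin and Zhao 2004).

Section 2 fixes the definitions. Section 3 proves the main result (Theorem 3.3.1) and then shows that its graph condition cannot be relaxed.

## 2 Preliminaries

We work in the setting of Phan (2018). All programs are finite and ground, and abductive supports have minimum cardinality.

### 2.1 Syntax

A **literal** is an atom $a$ or its classical negation $\neg a$. A **regular rule** $r$ is an expression

$$l_1 \text{ or } \dots \text{ or } l_k \leftarrow l_{k+1},\dots,l_m,\ \text{not } l_{m+1},\dots,\text{not } l_n,$$

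where the $l_i$ are literals and $1\le k\le m\le n$. We write

$$\mathrm{head}(r)=\{l_1,\dots,l_k\},\quad \mathrm{body}_+(r)=\{l_{k+1},\dots,l_m\},\quad \mathrm{body}_-(r)=\{l_{m+1},\dots,l_n\}.$$

A **cr-rule** has the same form, with $k=1$ and with $\stackrel{+}{\leftarrow}$ in place of $\leftarrow$. Its head literal is called a **cr-literal**. For a set $R$ of rules, $\mathrm{head}(R)$ is the union of their heads.

An **A-Prolog program** is a finite set of regular rules. A **CR-Prolog program** $\Pi$ is the union of an A-Prolog program $\Pi^{reg}$ and a finite set $\Pi^{cr}$ of cr-rules. For $R\subseteq\Pi^{cr}$, let $\alpha(R)$ be the set of regular rules obtained by changing each $\stackrel{+}{\leftarrow}$ in $R$ to $\leftarrow$, and put

$$\Pi_R=\Pi^{reg}\cup\alpha(R).$$

### 2.2 Semantics

A **context** is a set of literals that does not contain both $a$ and $\neg a$ for any atom $a$. A context $X$ **satisfies** a regular rule $r$ with $\mathrm{body}_-(r)=\emptyset$ if

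$$\mathrm{body}_+(r)\subseteq X \quad\text{implies}\quad \mathrm{head}(r)\cap X\neq\emptyset.$$

It satisfies a set of such rules if it satisfies each of them.

The **reduct** of an A-Prolog program $P$ with respect to a context $S$ is

$$P^S=\{\,\mathrm{head}(r)\leftarrow\mathrm{body}_+(r)\ :\ r\in P,\ \mathrm{body}_-(r)\cap S=\emptyset\,\}.$$

We call $S$ an **answer set** of $P$ if $S$ satisfies $P^S$ and no proper subset of $S$ does. The program $P$ is **consistent** if it has an answer set. Two standard facts can be read off the definition of the reduct: $(P\cup Q)^S=P^S\cup Q^S$, and

$$S_1\subseteq S_2\quad\text{implies}\quad P^{S_2}\subseteq P^{S_1}. \tag{1}$$

An **abductive support** of a CR-Prolog program $\Pi$ is a set $R\subseteq\Pi^{cr}$ of minimum cardinality among those for which $\Pi_R$ is consistent. The **answer sets** of $\Pi$ are the answer sets of the programs $\Pi_R$, where $R$ ranges over the abductive supports. We say that $\Pi$ has the **antichain property** if $S_1\subseteq S_2$ implies $S_1=S_2$ for all answer sets $S_1,S_2$ of $\Pi$.

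**Example 2.2.1 (An Answer Set Chain).** The following program is a variant of Phan's Example 2.2.3:

$$b\leftarrow \text{not } b.\qquad b\leftarrow c.\qquad b\stackrel{+}{\leftarrow}.\qquad c\stackrel{+}{\leftarrow}.$$

Its regular rules are inconsistent, and each cr-rule forms an abductive support by itself. The resulting answer sets are $\{b\}\subsetneq\{b,c\}$.

## 3 Results

### 3.1 Dependency Graphs

The vertices of the **dependency graph** of $\Pi$ are the literals of $\Pi$. For every rule $r$ of $\Pi$, regular or not, there is an edge from each literal of $\mathrm{body}_+(r)$ to each literal of $\mathrm{head}(r)$. The program is **acyclic** if this graph has no directed cycle.

A literal $l$ is **reachable** from $l'$ if $l=l'$ or a directed path leads from $l'$ to $l$. It is reachable from a set of literals if it is reachable from some member of that set.

**Definition 3.1.1 (Weak CR-Independence).** A CR-Prolog program is **weakly cr-independent** if no cr-literal is reachable from a different cr-literal.

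Phan calls a program **cr-independent** if no directed path leads from a cr-literal to a cr-literal. Every such program is weakly cr-independent. Definition 3.1.1 also permits a cr-literal to lie on a cycle.

### 3.2 Omitting CR-Rules

Suppose that omitting some applied cr-rules lets a smaller set satisfy the reduct. The next lemma says that only literals reachable from the omitted heads can be lost. It places no condition on the dependency graph.

**Lemma 3.2.1 (Reachability of Lost Literals).** *Let $\Pi$ be a CR-Prolog program, let $R\subseteq R'\subseteq\Pi^{cr}$, and let $S$ be an answer set of $\Pi_{R'}$. If $T\subseteq S$ satisfies $(\Pi_R)^S$, then every literal of $S\setminus T$ is reachable from $\mathrm{head}(R'\setminus R)$.*

*Proof.* Let $W$ be the set of literals reachable from $\mathrm{head}(R'\setminus R)$, and put

$$M=T\cup(S\cap W)\subseteq S.$$

We show that $M$ satisfies $(\Pi_{R'})^S$. The minimality of $S$ then gives $M=S$, which is the assertion. Take $r\in(\Pi_{R'})^S$ with $\mathrm{body}_+(r)\subseteq M$.

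1. Suppose $\mathrm{head}(r)\subseteq W$. Since $S$ satisfies $r$ and contains its body, some literal of $\mathrm{head}(r)$ lies in $S$, and hence in $S\cap W\subseteq M$.

2. Suppose some literal of $\mathrm{head}(r)$ lies outside $W$. Then $r$ does not come from $R'\setminus R$, so $r\in(\Pi_R)^S$. Moreover, $\mathrm{body}_+(r)$ is disjoint from $W$, because no edge leaves $W$. Thus $\mathrm{body}_+(r)\subseteq T$. Since $T$ satisfies $r$, some literal of $\mathrm{head}(r)$ lies in $T\subseteq M$. ∎

### 3.3 Antichain Sufficient Condition: Weak CR-Independence

**Theorem 3.3.1 (Antichain Property of Weakly CR-Independent Programs).** *Every weakly cr-independent CR-Prolog program $\Pi$ has the antichain property. In particular, so does every acyclic cr-independent program.*

*Proof.* Let $S_1\subseteq S_2$ be answer sets of $\Pi$, with corresponding abductive supports $R_1$ and $R_2$. Put

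$$R=\{r\in R_2:\mathrm{head}(r)\subseteq S_1\}.$$

The context $S_1$ satisfies $(\Pi_R)^{S_1}$, because it satisfies $(\Pi^{reg})^{S_1}$ and contains $\mathrm{head}(R)$. Choose a minimal subset $T$ of $S_1$ that satisfies $(\Pi_R)^{S_1}$. By (1), $T$ also satisfies $(\Pi_R)^{S_2}$, so Lemma 3.2.1 gives:

$$\text{every literal of } S_2\setminus T \text{ is reachable from } \mathrm{head}(R_2\setminus R). \tag{2}$$

1. *Every cr-literal in $S_1$ belongs to $T$.* The members of $\mathrm{head}(R_2\setminus R)$ are cr-literals outside $S_1$. By weak cr-independence, no cr-literal in $S_1$ is reachable from them. Now apply (2) and $S_1\subseteq S_2$.

2. *$T=S_1$.* If a rule of $\alpha(R_1)^{S_1}$ has its body in $T\subseteq S_1$, then its head is a cr-literal in $S_1$, and so lies in $T$ by step 1. Thus $T$ satisfies $\alpha(R_1)^{S_1}$ as well as $(\Pi^{reg})^{S_1}$. Since $S_1$ is a minimal context satisfying $(\Pi_{R_1})^{S_1}$, we get $T=S_1$.

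3. *$S_2=S_1$.* By step 2 and the choice of $T$, the context $S_1$ is an answer set of $\Pi_R$. Hence $\Pi_R$ is consistent, and the minimality of $R_2$ forces $R=R_2$. Then (2) says that $S_2\setminus T$ is empty, so $S_2=T=S_1$. ∎

**Remark 3.3.2 (Inclusion-Minimal Supports).** The minimality of abductive supports enters only in step 3, where $R\subseteq R_2$. The theorem and its proof therefore remain valid when supports are required to be minimal under inclusion instead of cardinality.

### 3.4 Sharpness of the Condition

The proof of the main theorem is complete. We add that its hypothesis is the weakest possible among conditions on the dependency graph alone, viewed as an abstract directed graph with the cr-literals marked.

**Proposition 3.4.1 (Chains from Paths).** *Let $G$ be a finite directed graph and $C$ a set of its vertices. Suppose a directed path leads from some $c\in C$ to a different $b\in C$. Then some CR-Prolog program with dependency graph $G$ and set of cr-literals $C$ lacks the antichain property.*

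*Proof.* Regard the vertices as atoms, and choose a path $c=v_0,\dots,v_k=b$ without repeated vertices. Let $\Pi$ consist of the rules

$$\begin{aligned}
v_i&\leftarrow v_{i-1} &&\text{for } 1\le i\le k,\\
v&\leftarrow u,\ \text{not } u &&\text{for each edge from } u \text{ to } v,\\
b&\leftarrow \text{not } b,\ \text{not } u &&\text{for each vertex } u,\\
d&\stackrel{+}{\leftarrow} &&\text{for each } d\in C.
\end{aligned}$$

This program has the required graph and cr-literals. In the reduct with respect to a context $S$, the surviving rules of the second kind are satisfied by every subset of $S$. The rules of the third kind disappear if $b\in S$, and yield the fact $b\leftarrow$ otherwise.

An answer set of $\Pi^{reg}$ would therefore contain $b$, while the empty set would satisfy its reduct. So $\Pi^{reg}$ is inconsistent. Applying only $b\stackrel{+}{\leftarrow}$ gives the answer set $\{b\}$, and applying only $c\stackrel{+}{\leftarrow}$ gives the answer set $\{v_0,\dots,v_k\}$. Each of these two cr-rules thus forms an abductive support, and the first answer set is properly contained in the second. ∎

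## 4 Conclusion

For finite ground CR-Prolog programs, the antichain property follows from the absence of paths between distinct cr-literals. The proof uses only the minimality of the two answer sets and of one abductive support, and it treats disjunction and cycles without any special argument.

An individual program may violate the condition and still have the antichain property. By Proposition 3.4.1, a criterion that recognizes such programs must use further information, such as the occurrences of negation in their rules.

## References

Balai, E., Gelfond, M., and Zhang, Y. 2013. SPARC: sorted ASP with consistency restoring rules. arXiv:1301.1386.

Balduccini, M. 2004. USA-Smart: improving the quality of plans in answer set planning. In *Practical Aspects of Declarative Languages*. Springer, 135–147.

Balduccini, M. 2007. CR-MODELS: an inference engine for CR-Prolog. In *Logic Programming and Nonmonotonic Reasoning*. Springer, 18–30.

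Balduccini, M. and Gelfond, M. 2003. Logic programs with consistency-restoring rules. In *International Symposium on Logical Formalization of Commonsense Reasoning*, AAAI Spring Symposium Series.

Ben-Eliyahu, R. and Dechter, R. 1994. Propositional semantics for disjunctive logic programs. *Annals of Mathematics and Artificial Intelligence* 12, 53–87.

Ferraris, P., Lee, J., Lifschitz, V., and Palla, R. 2009. Symmetric splitting in the general theory of stable models. In *Proceedings of IJCAI*, 797–803.

Gelfond, M. and Kahl, Y. 2014. *Knowledge Representation, Reasoning, and the Design of Intelligent Agents*. Cambridge University Press.

Gelfond, M. and Lifschitz, V. 1988. The stable model semantics for logic programming. In *Proceedings of ICLP/SLP*, 1070–1080.

Lifschitz, V. and Turner, H. 1994. Splitting a logic program. In *Proceedings of ICLP*, 23–37.

Lin, F. and Zhao, Y. 2004. ASSAT: computing answer sets of a logic program by SAT solvers. *Artificial Intelligence* 157, 115–137.

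Phan, V. 2018. Syntactic conditions for antichain property in Consistency Restoring Prolog. arXiv:1809.09319.

Son, T. C. and Sakama, C. 2009. Negotiation using logic programming with consistency restoring rules. In *Proceedings of IJCAI*, 930–935.
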